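# Wigner–Dyson statistics from level velocities in smooth many-parameter spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random spectra that depend on a growing number of parameters, homogeneously in law and with uniform smoothness and moment bounds. Given the levels, the level velocities are independent standard Gaussians. No matrix and no level distribution is assumed. We prove that every limit without multiple levels is locally a mixture of log-gases in quadratic potentials, in which any four mutually repelling levels have exponent β = 1, 2 or 4. Suppose in addition that the mean level curvatures are determined by the spectrum, and that the limit is stationary and ergodic in energy. Then it is the Poisson process or the bulk limit of the Gaussian orthogonal, unitary or symplectic ensemble. All four cases occur.

**Introduction.** Brézin and Zee found that wide connected correlators of random matrices hardly depend on the ensemble, and computed them for Gaussian Hermitian matrices that vary with time or an external parameter [1]. Itoi and Sakamoto treated the orthogonal and symplectic ensembles with a general time kernel [2]. After rescaling, the symmetry class survives in their two and three level correlators only as a constant factor. Behind such work lies the question of why physical spectra should follow these ensembles. Dyson derived the three classes from symmetry, but the statistics came from a postulated matrix ensemble [3]. The level dynamics of Pechukas and Yukawa starts from a Hamiltonian and postulates a statistical equilibrium [4]. Beenakker's theory of parametric correlations postulates the log-gas and its Brownian motion [5]. The log-gas and its bulk limit Sine$_\beta$ exist for every $\beta>0$ [6].

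In this letter we derive both the log-gas and the three values of $\beta$ from the motion of the levels. We assume homogeneous and uniformly smooth dependence on the parameters, asymptotically orthonormal level gradients, and a limit without multiple levels. Theorem 1 gives the conditional law of the levels in an interval, for finite or infinite spectra. The other two theorems also assume that the Laplacian of each level in the parameters, its mean curvature, is some unspecified function of the spectrum. Theorem 2 then gives Wigner's formula for $N\ge4$ levels. Theorem 3 shows that the stationary ergodic spectra are exactly Poisson, Sine$_1$, Sine$_2$ and Sine$_4$. We do not verify the hypotheses for any deterministic quantum system.

The closest mathematical ideas are geometric. Huang, Inauen and Menon interpret the repulsion of matrix eigenvalues as mean curvature in a Riemannian submersion [7]. We argue in the opposite direction. We borrow O'Neill's identity [8], and the focal hyperplanes and reflection groups of isoparametric geometry [9]. The use of Jordan algebras for eikonal equations appears in [10]. The final identification of Sine$_\beta$ adapts the loop equation method of [11] and the convexity arguments of [12].

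**Level fields.** A configuration is a locally finite multiset of real numbers, with the vague topology. For each $n$, let $\Lambda_n(y)$, $y\in\mathbb R^{d_n}$, be a random family of configurations whose law is invariant under translations of $y$. Suppose that almost surely
$$X_f(y)=\sum_{\lambda\in\Lambda_n(y)}f(\lambda)$$
is smooth in $y$ for every $f\in C_c^\infty(\mathbb R)$. The operators $\nabla,\Delta$ act on $y$, and $|\cdot|$ is the Hilbert–Schmidt norm. Fields are evaluated at $y=0$ unless stated otherwise. We assume, for all $f,g,a,b,p$,
$$\sup_n\mathbb E\,|\nabla^a\Delta^bX_f|^p<\infty,\tag{S}$$
$$\nabla X_f\cdot\nabla X_g-X_{f'g'}\to0\quad\text{in probability}.\tag{O}$$
A point process $\Lambda$ is *parametric* if it is simple (has no multiple levels) and is the limit in law of $\Lambda_n(0)$ for such a sequence.

These conditions follow from more familiar ones. Take $d_n=n$ and $x=y/\sqrt n$, and let $\partial_u$ be the $x$-derivative along a unit vector $u$. Suppose that:

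(i) For all $f,a,p$, both $\mathbb E|X_f|^p$ and $\mathbb E|\partial_u^aX_f|^2$ are bounded uniformly in $n,u$. The second bound says that the two level correlator is uniformly smooth in $x$.

(ii) $\Lambda_n(0)$ is simple and, for every $u$, the velocities $\partial_u\lambda_i$ are independent standard Gaussians given $\Lambda_n(0)$.

Split $X_f$ along a line into dyadic frequency blocks $X^{(j)}$. By (i), $\|\partial_u^aX^{(j)}\|_2$ decays faster than any power of $2^{-j}$, while Young's inequality gives $\|\partial_u^aX^{(j)}\|_{2p}\le C2^{ja}$. Hölder's inequality and summation bound $\|\partial_u^aX_f\|_p$. Polarization bounds the mixed derivatives, and the scaling by $\sqrt n$ gives (S). By (ii) and the Cramér–Wold theorem, $\nabla_xX_f$ is conditionally Gaussian with covariance $X_{f'^2}$ times the identity. The law of large numbers and polarization give (O).

From now on we assume only (S) and (O). Call a sequence of stationary tensor fields $T$ *tame* if it obeys (S) in place of $X_f$, and *negligible* if also $|T|\to0$ in probability. Tameness is preserved by $\nabla$, $\Delta$, products, and contractions of one factor with another. Stationarity gives $\mathbb E\operatorname{div}v=0$, hence
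$$\mathbb E|\nabla T|^2=-\mathbb E\,T\cdot\Delta T,\qquad \mathbb E|\Delta T|^2=\mathbb E\,T\cdot\Delta^2T,\qquad \mathbb E(\operatorname{div}v)^2\le\mathbb E|\nabla v|^2 .$$
Thus derivatives of negligible fields are negligible.

A *cylinder function* is a bounded smooth function, with bounded derivatives, of finitely many $X_f$. It is tame. Near a configuration in which a level is simple, that level equals some $X_f$. We write $T\approx T'$ if $\eta(T-T')$ is negligible for cylinder cutoffs $\eta$ supported in such neighbourhoods. These relations may be differentiated.

Only countably many tight sequences of random variables occur below, since test functions, cutoffs and intervals can be taken from countable families and $\epsilon$ from the powers of $1/2$. By passing to a subsequence and using Skorokhod's theorem, we assume that they all converge almost surely. The limiting norms of tame fields have all moments, and those of negligible fields vanish.

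For a fixed outcome, bounded sequences of vectors and tensors have limits on the Hilbert space ultraproduct of the $\mathbb R^{d_n}$. If symmetric matrices $B$ have $|B|$ bounded, their $l$th largest eigenvalue in modulus is $O(l^{-1/2})$. Their limit is therefore Hilbert–Schmidt. The trace of $B^q$ passes to the limit for $q\ge3$, and can only drop for $q=2$.

**Focal determinant.** Fix a bounded open interval $I$ whose endpoints are almost surely not in $\Lambda$. We work on the event that $I$ contains exactly $k$ levels,
$$\lambda=(\lambda_1,\dots,\lambda_k)\in W=\{\mu\in I^k:\mu_1<\dots<\mu_k\}.$$
Put $e_i=\nabla\lambda_i$, $B_i=\nabla^2\lambda_i$, $D_i=e_i\cdot\nabla$ and $g_{ij}=e_i\cdot e_j$. By (O), $g_{ij}\approx\delta_{ij}$, so $B_ie_j+B_je_i\approx0$. Third derivatives cancel in
$$2\nabla^2g_{ij}(e_i,e_j)-\nabla^2g_{ii}(e_j,e_j)-\nabla^2g_{jj}(e_i,e_i),$$
and what remains is $\approx-6|B_ie_j|^2$. Hence $B_ie_j\approx0$. Taking its gradient and divergence, we have
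$$B_ie_j\approx0,\qquad D_jB_i\approx-B_iB_j,\qquad D_j\operatorname{tr}B_i\approx-\operatorname{tr}B_iB_j.\tag{1}$$
Since $D_jB_i$ is symmetric, the limits of the $B_i$ commute.

Define
$$F(\mu)=\det(1+A),\qquad A=\sum_i(\mu_i-\lambda_i)B_i.$$
Carleman's inequality $|\det(1+A)|\le\exp(|\operatorname{tr}A|+|A|^2/2)$ makes these entire functions tight, and we also write $F$ for the limit. Let $\nu_\alpha\in\mathbb R^k$ be the nonzero joint eigenvalues of the limiting $B_i$, and let $b_i=\lim\Delta\lambda_i$. Comparing the Taylor coefficients of the logarithms gives
$$F(\lambda+t)=e^{b\cdot t-\kappa(t)}\prod_\alpha(1+\nu_\alpha\cdot t)e^{-\nu_\alpha\cdot t},\tag{2}$$
where $\kappa$ is a nonnegative quadratic form. The zeros of $F$ thus form a locally finite family of real hyperplanes.

By (1), $D_jA=-(1+A)B_j$ up to an error whose norm and trace tend to zero. Carleman's and Cauchy's inequalities give
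$$D_jF=-F\operatorname{tr}B_j+o(1)$$
locally uniformly in $\mu$. So $\hat F=F/\|F\|_{L^2(I^k)}$ satisfies $D_j\hat F\to0$. We apply $\mathbb E\operatorname{div}(Ye_j)=0$ to
$$Y=\psi(\lambda)\,\Psi(\hat F,X_{f_1},\dots,X_{f_q})\,\theta(X_{f_0})\,\theta(S/M),\qquad S=\sum_i\big(|B_i|^2+(\operatorname{tr}B_i)^2\big),$$
with $Y=0$ unless $I$ contains exactly $k$ levels. The factors are chosen as follows.

- $\psi\in C_c^\infty(W)$, and $\Psi$ is bounded and $C^1$ with bounded derivative.
- $f_1,\dots,f_q$ are supported outside $\bar I$.
- $\theta$ is smooth, equals 1 near 0, and vanishes on $[1,\infty)$.
- $f_0\ge0$ equals 1 near $\partial I$ and vanishes near the coordinates of $\operatorname{supp}\psi$. This makes $Y$ smooth in $y$.

On the support of $Y$ the levels are fixed smooth functions of $k$ linear statistics, so their derivatives have bounded moments. Also $F$ stays in a compact family of nonzero functions there, and the derivative of the last cutoff contributes $O(1/M)$. Let $n\to\infty$, then $M\to\infty$, and then shrink the support of $f_0$. We obtain
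$$\mathbb E\big[(\partial_j\psi+\psi\,\partial_j\log F)(\lambda)\,\Psi\big]=0.$$

Let $\mathcal G$ be generated by $k$, the levels outside $I$, and $\hat F$. Given $\mathcal G$, the law of $\lambda$ is therefore a constant multiple of $\hat F(\mu)d\mu$ on each cell into which the zero hyperplanes cut $W$. It does not charge the hyperplanes, because $F(\lambda)=1$. If a hyperplane met $W$, every cell would have a facet inside $W$. Near that facet $|\nabla\log F|^p|F|$ is not integrable for large $p$. This is impossible, since $b=\nabla\log F(\lambda)$ has all moments on compact subsets of $W$. We conclude:
$$\text{given }\mathcal G,\ \lambda\text{ has a density }\rho\propto F,\ \text{which is positive on }W.\tag{3}$$
In particular $\Lambda$ charges no fixed point, so every bounded open $I$ is allowed.

We shall use the following *selection principle*. Fix a typical value of $\mathcal G$, and let $\mathcal A_\epsilon$ be events of conditional probability at least $\epsilon^C$. Consider countably many variables with all moments. Then there are outcomes $\omega_\epsilon\in\mathcal A_\epsilon$, outside any given null set, at which each of these variables is at most $\epsilon^{-1/8}$ for all small $\epsilon$. This follows from Markov's inequality and a diagonal argument.

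**Two level collisions.** Let $\mathcal S$ be the smallest closed set of hyperplanes in $\mathbb R^k$ that almost surely contains all zero hyperplanes of $F$. None of its members meets $W$. We show that $\mathcal S$ is invariant under the transposition $\sigma$ of coordinates $i$ and $i+1$, by moving to the opposite side of a level collision.

Fix $\mathcal G$. Choose $\mu^*\in I^k$ on the wall $\mu_i=\mu_{i+1}$ of $W$, lying on no other wall or zero hyperplane. Let $m\ge0$ be the order of vanishing of $F$ on this wall. Put
$$r=(\lambda_{i+1}-\lambda_i)/\sqrt2,\qquad e=\nabla r,\qquad B=\nabla^2r,\qquad R=r^2/2 .$$
Let $\Lambda^*$ consist of $\mu^*$ and the outside levels. Near $\Lambda^*$, the functions $R$, $\lambda_i+\lambda_{i+1}$ and the other $\lambda_l$ agree with polynomials in the $X_f$, which are tame. By (1),
$$\nabla R=re,\qquad\nabla^2R=e\otimes e+rB,\qquad (e\cdot\nabla)\nabla^2R\approx B-rB^2.\tag{4}$$
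By (3), the event $\mathcal A_\epsilon=\{|\lambda-\mu^*|\le2\epsilon,\ r\ge\epsilon\}$ has conditional probability at least $\epsilon^C$. On it, the limit of $rB$ has $m$ eigenvalues equal to 1, and
$$\lim|rB|^2=-r^2\partial_r^2\log F=m+O(\epsilon^2).$$
For large $n$, therefore, $\nabla^2R$ is within $O(\epsilon)$ in Hilbert–Schmidt norm of a projection of rank $m+1$ whose range contains $e$.

Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^{d_n}$. Given the field, on $\mathcal A_\epsilon$ and for large $n$, the event
$$|\epsilon\nabla^2R\,\xi+2\nabla R|\le\epsilon^{5/4}\tag{5}$$
has probability at least $c\epsilon^{(m+1)/4}$. The bound survives $n\to\infty$: include this conditional probability among the converging variables and apply the portmanteau theorem to the closed event (5).

For tame $T$, the Hermite coefficients of $\nabla^aT(\xi,\dots,\xi)$ are multiples of $\nabla^{a-2b}\Delta^bT$. Gaussian hypercontractivity, stationarity and the one-dimensional Sobolev inequality then bound all moments of $\sup_{0\le s\le1}|\partial_s^aT(s\xi)|$ uniformly in $n$. Apply the selection principle to the limits of these suprema and to $\mathcal A_\epsilon$ intersected with (5).

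Use primes for limiting values at $y=\epsilon\xi$. The primed variables have the same law as the unprimed ones, so the zero hyperplanes of $F'$ belong to $\mathcal S$. At $\omega_\epsilon$, each tame field changes by $O(\epsilon^{7/8})$ between the two points. In particular the primed configuration tends to $\Lambda^*$. Taylor's formula gives $(\nabla R)'=-\nabla R+O(\epsilon^{5/4})$, so $e'=-e+O(\epsilon^{1/4})$. By (4), in operator norm,
$$r'B'=rB+o(1),\qquad B'-r'B'^2=-(B-rB^2)+o(1).$$
The operators $B_i+B_{i+1}$ and the other $B_l$ change by $o(1)$.

Let $\{\ell=0\}$ be a zero hyperplane of $F$ other than the wall. Its joint eigenvalue $\nabla\ell/\ell(\lambda)$ tends to $\nu^*=\nabla\ell/\ell(\mu^*)$. Commuting self-adjoint families that are close in norm have close joint spectra. Hence there is a primed joint eigenvalue $\nu'$ whose component $\nu'_r$ normal to the wall satisfies
$$r'\nu'_r\to0,\qquad\nu'_r(1-r'\nu'_r)\to-\nu_r^*,$$
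and whose other components tend to those of $\nu^*$. Thus $\nu'\to\sigma\nu^*$. Since $\lambda'\to\mu^*$, the corresponding members of $\mathcal S$ tend to $\sigma\{\ell=0\}$.

It follows that $\mathcal S$ is invariant under all permutations, so its members miss every permuted copy of $W$. The only zero hyperplanes that meet the cube $I^k$ are therefore of the form $\mu_i=\mu_j$. With (2), this gives
$$F(\mu)=\varphi(\mu)\prod_{i<j}(\mu_j-\mu_i)^{m_{ij}},\tag{6}$$
where the $m_{ij}$ are nonnegative integers and $\varphi$ is entire, and is positive and log-concave on $I^k$.

**Many level collisions.** Next we determine the exponents. Fix $\mathcal G$, $E\in I$ and real numbers $\mu^0_1<\dots<\mu^0_k$. Apply the selection principle to the events $\max_i|\lambda_i-E-\epsilon\mu_i^0|\le\epsilon^2$. At $\omega_\epsilon$, take $n=n(\epsilon)$ growing sufficiently fast, and consider near $v=0$
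$$p_j(v)=\sum_{i=1}^k\Big(\frac{\lambda_i(\epsilon v)-E}{\epsilon}\Big)^j .$$
As $\epsilon\to0$, we have $p_j(0)\to\sum_i(\mu_i^0)^j$ and $|\nabla^ap_j(0)|=O(\epsilon^{a-j-1/8})$. By (O), every derivative at 0 of $\nabla p_j\cdot\nabla p_l-jl\,p_{j+l-2}$ tends to zero. By (6),
$$\operatorname{tr}\Big(\epsilon\sum_it_iB_i\Big)^q\to\sum_{i<j}m_{ij}\Big(\frac{t_i-t_j}{\mu_i^0-\mu_j^0}\Big)^q,\qquad q\ge2.\tag{7}$$

Take an ultraproduct over $\epsilon$. We claim that $K=\max_{a\le j,\ 1\le j\le k}\|\nabla^ap_j(0)\|_{\rm op}^{1/j}$ stays bounded. Otherwise the Taylor series of $K^{-j}p_j$, $1\le j\le k$, converge to polynomials that vanish at 0 and are not all zero. Newton's identities bound the Taylor coefficients of every $K^{-j}p_j$. The relation $|\nabla p_j|^2=j^2p_{2j-2}+o(1)$ then shows that the limits have zero gradient, a contradiction.

So the Taylor series of each $p_j$ converges to a polynomial $q_j$ of degree at most $j$. These polynomials obey Newton's identities for $k$ variables, and
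$$\nabla q_j\cdot\nabla q_l=jl\,q_{j+l-2}.\tag{8}$$
The case $j=l=2$ gives $q_2(v)=|h+\Pi v|^2$, where $\Pi$ is an orthogonal projection and $h$ lies in its range $V$. The Hessians of $p_2$ are bounded in Hilbert–Schmidt norm by (7), so $V$ is finite-dimensional. The case $l=2$ says that $q_j$ is homogeneous of degree $j$ in $w=h+\Pi v$. Its total degree is at most $j$, so it depends only on $w\in V$.

Near $h$ we can write $q_j(w)=\sum_i\mu_i(w)^j$ with distinct real analytic functions $\mu_i$. By (8) and the Vandermonde determinant, the vectors $c_i=\nabla\mu_i$ are orthonormal. The calculation leading to (1) is now exact, so the $c_i$ are locally constant along their own span. Define a commutative product on $V$ by
$$(u\circ v)\cdot w=\tfrac16\nabla^3q_3(u,v,w).$$
Then $w=\frac12\nabla q_2=\sum\mu_ic_i$ and $w\circ w=\frac13\nabla q_3=\sum\mu_i^2c_i$. Polarizing within the span gives $c_i\circ c_j=\delta_{ij}c_i$. Thus the constant vector $\nabla q_1=\sum c_i$ is a unit, and $w^a\circ w^b=w^{a+b}$. These identities hold near $h$, and therefore on all of $V$. Pairing with the unit shows that a sum of squares vanishes only if each term does.

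The theorem of Jordan, von Neumann and Wigner [13] says that a finite-dimensional real commutative algebra with these properties is a direct sum of simple Jordan algebras from the following list:

- $\mathbb R$;
- the spin factors, which have rank two;
- real, complex or quaternion Hermitian matrices of size at least three;
- octonion Hermitian matrices of size three.

Our algebra has rank $k$, since an open set of elements has $k$ distinct eigenvalues. Its Peirce decomposition at $h$ is $V=\bigoplus_i\mathbb Rc_i\oplus\bigoplus_{i<j}V_{ij}$, where $c_i$ and $c_j$ act as $1/2$ on $V_{ij}$. Differentiating $w\circ c_i=\mu_ic_i$ gives
$$\nabla^2\mu_i=\sum_{j\ne i}\frac{\Pi_{V_{ij}}}{\mu_i-\mu_j}.$$
At $h$ this is the limit of $\epsilon B_i$, by the chain rule. Comparison with (7) for $q\ge3$ yields $m_{ij}=\dim V_{ij}$.

Call exponents $m_{ij}$ *admissible* if the levels can be divided into classes with $m_{ij}=0$ between classes and $m_{ij}$ equal to a positive integer $\beta$ within each class. We require $\beta\in\{1,2,4,8\}$ for a class of three levels, and $\beta\in\{1,2,4\}$ for a class of four or more. We have shown that the exponents in (6) are admissible.

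Finally, enlarge $I$ to $I'$. The determinant for $I$ is the determinant for $I'$ with the additional coordinates frozen at their levels. Every hyperplane in $\mathbb R^k$ meets $(I')^k$ once $I'$ is large. Hence the exponents are consistent as $I'\uparrow\mathbb R$. Moreover, every factor in (2) comes from a hyperplane $\mu_i=\mu_j$, or $\mu_i=\lambda_l$ with $\lambda_l\notin I$. We arrive at the following result.

**Theorem 1.** *Let $\Lambda$ be parametric, $I$ a bounded open interval and $E\in I$. Jointly with $\Lambda$, there are random admissible exponents $m_{ij}$ on all pairs of levels, and a random convex polynomial $Q$ of degree at most two, with the following property. Condition on the number $k$ of levels in $I$, on the outside levels, on $Q$, and on the exponents involving the ordered levels in $I$. Then these levels have density on $W$ proportional to*
$$e^{-Q(\mu)}\prod_{i<j}|\mu_i-\mu_j|^{m_{ij}}\prod_{i=1}^k\prod_{\lambda_l\notin I}\left[\Big(1-\frac{\mu_i-E}{\lambda_l-E}\Big)e^{\frac{\mu_i-E}{\lambda_l-E}}\right]^{m_{il}}.\tag{9}$$

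This agrees with Weyl's integration formula for a Gaussian matrix with a source, conditioned on its eigenvectors. In that example $Q$ is genuinely random. Several classes correspond to a block diagonal matrix.

**Level repulsion.** Averaging over $Q$ might conceivably produce a different exponent. We show that it does not. Let $k\ge2$, and let $J$ be the density of the levels in $I$ conditioned on $k$, or on $k$ and the outside levels. It is an average of the densities $\rho$. Suppose $J$ tends to zero on the walls $\mu_i=\mu_{i+1}$ in $I^k$. By Fatou's lemma all $m_{i,i+1}$ are positive, so the $k$ levels share one random exponent. Let $\beta_0$ be its least value of positive conditional probability, and put $\delta=\beta_0k(k-1)/2$.

On a ray $\lambda_i=E+t\vartheta_i$ in $W$, with $|\vartheta|=1$ and $0<t<t_0$ small, put
$$\gamma(t)=t^{-\delta}\rho,\qquad\Theta=\partial_t(t\,\partial_t\log F).$$
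Log-concavity of $\varphi$ gives $(\log\gamma)'\ge\partial_t\log\varphi\ge\Theta$. By (1), $\Theta$ is the limit of $\frac12\sum_j\vartheta_jD_j\,\Delta\sum_i(\lambda_i-E)^2$, so it has all moments. For $t<t'<t_0$,
$$\gamma(t)^{1/p}\le\gamma(t')^{1/p}+\int_0^{t_0}|\Theta|\gamma^{1/p}\,ds.$$
Average over $t'\in(t_0/2,t_0)$ and use Hölder's inequality with $p>\delta+k$. This gives
$$\sup_{t<t_0/2}\gamma(t)\le C\int_0^{t_0}(1+|\Theta|^p)\,\rho\,s^{k-1}ds .$$
The right side is integrable over $\vartheta$ and $\mathcal G$, so dominated convergence applies to (6).

**Corollary.** *Let $\Lambda$ be parametric with at least four levels almost surely. If $J$ tends to zero on the walls as above, there are $\beta_0\in\{1,2,4\}$ and $0<c<\infty$ such that, locally in $L^1$ on $\{\mu_1\le\dots\le\mu_k\}$,*
$$\epsilon^{-\beta_0k(k-1)/2}J(E+\epsilon\mu_1,\dots,E+\epsilon\mu_k)\to c\prod_{i<j}|\mu_i-\mu_j|^{\beta_0}.$$

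Dereudre, Hardy, Leblé and Maïda [14] proved that Sine$_\beta$, given $k$ and the outside levels, has density proportional to
$$\prod_{i<j}|\mu_i-\mu_j|^\beta\prod_i\lim_{T\to\infty}\prod_{\lambda_l\notin I,\ |\lambda_l|\le T}|1-\mu_i/\lambda_l|^\beta.\tag{10}$$
Consequently Sine$_\beta$ can be parametric only for $\beta=1,2,4$.

**Closed level dynamics.** Call a parametric process *closed* if its approximating sequence can be chosen so that, for every $f$,
$$(\Lambda_n(0),\Delta X_f)\to(\Lambda,h_f(\Lambda))\quad\text{in law},$$
for some measurable function $h_f$. Then $b$ is a function of $\Lambda$. By (3), $\hat F$ is a function of $k$ and the outside levels, so (9) is the conditional density of $\Lambda$ itself.

Put $T=\Delta X_f$ and $v=\eta B_j^2\nabla T$, with a cutoff $\eta\ge0$. For any cylinder function $\Phi$, the field $v\cdot\nabla\Phi$ is negligible, by (1) in a larger interval. Hence
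$$\mathbb E\,\eta|B_j\nabla T|^2=-\mathbb E\,(T-\Phi)\operatorname{div}v+o(1).$$
Closure lets us make $\limsup_n\|T-\Phi\|_2$ arbitrarily small, so $B_j\nabla T\approx0$.

Return to the notation of (4), and put $w=\nabla\Delta R$. Up to a negligible field, $\Delta R$ is a polynomial in the $X_f$ and $\Delta X_f$. Therefore
$$\nabla^2R\,w\approx(e\cdot w)e,\qquad e\cdot w\to\Theta:=\partial_r(r\,\partial_r\log F).\tag{11}$$
On the wall, $\Theta=\partial_r\log(F/r^m)$. We show that it vanishes there.

Suppose first that $m\ge1$. Since $\Lambda$ is simple, (11) shows that the tame field
$$2R\,\nabla^2R\,w-(\nabla R\cdot w)\nabla R$$
is negligible after multiplication by a cutoff around $\Lambda^*$. Select $\omega_\epsilon\in\mathcal A_\epsilon$. Take a unit vector $v\perp e$ with $rBv=v$ in the limit, and differentiate this field twice along $v$. The result is
$$2\nabla^2R\,w-2(v\cdot w)v=O(\epsilon^{3/4}).$$
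Pairing with $e$ gives $\Theta(\mu^*)=0$.

For $m=0$, use $\mathbb E\operatorname{div}(\eta\nabla^2R\,w)=0$ for cylinder functions $\eta$ supported near a configuration on the wall. By (1) and (11), the divergence tends to $\rho^{-1}\partial_r(\eta\Theta\rho)$. It is bounded in $L^2$, so we may pass to the limit and integrate in $r$:
$$\mathbb E\int_{\rm wall}\eta\,\Theta\rho=0.$$
Since $\Theta\rho$ is a function of the configuration and $\eta$ is arbitrary, $\Theta\rho=0$ on the wall. When $m=0$ we have $\rho>0$ there, so again $\Theta=0$.

Insert (9) into $\Theta=0$ and continue meromorphically in the common value $\mu_i=\mu_{i+1}$. The residues give $m_{il}=m_{i+1,l}$ for every other level $l$. What remains says that the normal derivative of $Q$ vanishes on the wall. Thus all exponents equal one number $\beta\ge0$, and $Q$ is symmetric. For a finite spectrum we let $I\uparrow\mathbb R$ and obtain the following.

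**Theorem 2.** *A closed parametric process with exactly $N\ge4$ levels has density proportional to*
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\exp\Big(-a\sum_i(\lambda_i-\bar\lambda)^2-a'(\bar\lambda-c)^2\Big),\qquad\bar\lambda=\frac1N\sum_i\lambda_i,$$
*with constants $\beta\in\{0,1,2,4\}$, $a,a'>0$ and $c\in\mathbb R$.*

Apart from the scale and the Gaussian law of the centre of mass, these are independent Gaussian levels, the GOE, the GUE and the GSE.

**Bulk statistics.** Now let $\Lambda$ be closed, and stationary and ergodic under shifts of energy, with positive intensity. We use only its conditional densities and finite local moments, so we may scale the intensity to one.

By symmetry, $\partial_iQ=a\mu_i+a'\sum_j\mu_j+\text{const}$. Hence $b_i$ is the regular part at $\lambda_i$ of
$$g(z)=\beta\sum_l\Big(\frac1{z-\lambda_l}+\frac{\lambda_l}{1+\lambda_l^2}\Big)-az+c .$$
Two levels determine $a$ and $c$, so they do not depend on $I$. The conditional densities are covariant under shifts. Therefore $\beta$ and $a$ are constant, and $t\mapsto g(t+\mathrm i)$ is stationary and ergodic. Its derivative has mean $-a$, which forces $a=0$.

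Resampling the levels in $I$ preserves the law of $\Lambda$. It changes $g(z)$ by $O(1/z)$ plus $-a'$ times the change in their sum. The empirical distribution of $g(t+\mathrm i)$ as $t\to\infty$ is deterministic, so $a'=0$. Thus $Q$ is a multiple of $\sum_i\mu_i$, up to a constant.

If $\beta=0$, then $g=c$ is constant and the intensity in $I$ is proportional to $e^{c\mu}$, so $c=0$. Given their number, the levels in any interval are independent and uniform. Letting the interval grow shows that $\Lambda$ is Poisson.

For $\beta=1,2,4$, the ergodic process Sine$_\beta$ has finite local moments and, by (10), conditional densities of the same form as $\Lambda$. It remains to show that two such processes of intensity one coincide.

We first bound the number variance. For $\psi\in C_c^\infty(\mathbb R)$, put $A_\psi=\sum_i(\psi'(\lambda_i)+b_i\psi(\lambda_i))$. Two integrations by parts in the conditional density give
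$$\mathbb E|A_\psi|^2=\mathbb E\Big[\sum_i|\psi'(\lambda_i)|^2+\beta\sum_{i<j}\Big|\frac{\psi(\lambda_i)-\psi(\lambda_j)}{\lambda_i-\lambda_j}\Big|^2\Big].$$
Take $\psi(\lambda)=(z-\lambda)^{-2}$ with $\tau=\operatorname{Im}z\ge1$, using a cutoff at infinity and Fatou's lemma. The right side is $O(\tau^{-4})$. With $G=g/\beta$, partial fractions give
$$A_\psi=-\tfrac\beta2P'(z),\qquad P=G^2+(1-2/\beta)G'.$$
So $P$ has a limit $P_\infty$ as $\tau\to\infty$. It is shift invariant, hence constant. Since $\|G'\|_2\le C/\tau$, we get $\|G^2-P_\infty\|_2\le C/\tau$.

Now $\operatorname{Im}G<0$, and $\operatorname{Im}G\to-\pi$ by ergodicity. Therefore $P_\infty=G_\infty^2$ with $\operatorname{Im}G_\infty=-\pi$, and $|G+G_\infty|\ge\pi$. It follows that $\operatorname{Var}\operatorname{Im}G\le C\tau^{-2}$. In Fourier variables, the spectral measure of the centred process gives mass $O(s^2)$ to $[-s,s]$ for $s\le1$. Hence
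$$\operatorname{Var}\#(\Lambda\cap[0,t])\le C\log(2+t).$$

Pass to the Palm law, with $\lambda_0=0$ and stationary gaps. This law is obtained by shifting to the levels in $[0,1]$, so Hölder's inequality transfers our bounds to it. The variable $\sup_{t\ge1}t^{-1}\#(\Lambda\cap[-t,t])$ has all moments, by the maximal ergodic theorem. Chebyshev's inequality gives
$$\mathbb P(|\lambda_j-j|>s)\le C\big(s^{-2}\log(2+|j|+s)\big)^{9/10},\qquad\|\lambda_j-j\|_{3/2}\le C\log(2+|j|).\tag{12}$$

Condition on all $\lambda_j$ with $j\notin[1,N]$. The remaining levels have a compactly supported Lipschitz density with logarithmic gradient $b$. By Prékopa's theorem, each of the two boundary gaps $s$ has density $s^\beta\chi(s)$ with $\chi$ log-concave. If $s_0$ is its median, log-concavity gives $\chi\le Cs_0^{-\beta-1}$ on $(0,s_0/4)$. The conditional mean of $s^{-3/2}$ is thus at most $Cs_0^{-3/2}$, which is tight as $N\to\infty$.

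Let $\mathcal E$ be the event that these two conditional means are at most $K$ and $\lambda_{N+1}\le2N$. It depends only on the conditioning, and its probability is close to one for large $K$ and $N$. Put
$$u_i=\sum_{j\notin[1,N]}\Big(\frac1{\lambda_i-\lambda_j}-\frac1{i-j}\Big).$$
We estimate its terms in $L^{5/4}$, distinguishing three cases.

- If $|\lambda_i-\lambda_j|\ge|i-j|/2$, (12) gives the bound $C|i-j|^{-2}\log(2+|i-j|)$.
- If $1\le|\lambda_i-\lambda_j|<|i-j|/2$, the maximal function, (12) and Hölder's inequality give $C|i-j|^{-2}$.
- If $|\lambda_i-\lambda_j|<1$ and $j\le0$, the sum over $j$ is at most $Z(1+1/\lambda_1)1_{Z\ge i}$, where $Z=\#(\Lambda\cap[-1,1])$. On $\mathcal E$ these norms are summable in $i$. The other boundary is the same.

Together with (12) and the bound $|\lambda_i-i|\le2N$ on $\mathcal E$, this yields
$$\sum_{i=1}^N\|1_{\mathcal E}u_i\|_{5/4}\le C_K\log^2N,\qquad\max_{1\le i\le N}\|1_{\mathcal E}(\lambda_i-i)\|_5\le CN^{7/10}\log N.\tag{13}$$
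The same estimates give absolute convergence in
$$b_i=\beta\sum_{j\ne i}\Big(\frac1{\lambda_i-\lambda_j}-\frac1{i-j}\Big)+c_0 .$$
Here $c_0$ is independent of $i$ and shift invariant, hence constant. Each $b_i$ has conditional mean zero, and $\sum_{i=1}^Nb_i=\beta\sum_iu_i+Nc_0$. So (13) gives $c_0=0$.

Take a second such process, denoted by primes. Sample the two sets of outside levels independently, and couple the conditional densities $\rho,\rho'$ by the Brenier map $T$. This map is the gradient of a convex function and satisfies the Jacobian equation almost everywhere [15]. Therefore
$$\int(\mu-T)\cdot\nabla\rho\ \ge\int\rho\operatorname{tr}(\nabla T-1)\ \ge\int\rho\log\det\nabla T=\int\rho\log\rho-\int\rho'\log\rho' .$$
Add the same inequality for the inverse map. With $w_i=\lambda_i-\lambda_i'$, the conditional mean of $\sum_iw_i(b_i-b_i')$ is nonnegative. By (13),
$$\mathbb E\,1_{\mathcal E\cap\mathcal E'}\sum_{1\le i<j\le N}\frac{(w_i-w_j)^2}{(\lambda_i-\lambda_j)(\lambda_i'-\lambda_j')}\le\mathbb E\,1_{\mathcal E\cap\mathcal E'}\sum_iw_i(u_i-u_i')=o(N).$$
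Keep only the terms $j=i+1$. On $\mathcal E\cap\mathcal E'$, the ratio of the two gaps at a uniformly chosen index tends to one in probability. Both gap sequences are stationary, so letting $N\to\infty$ and then $K\to\infty$ shows that their laws agree. Hence $\Lambda$ is Sine$_\beta$.

**Gaussian orthogonal, unitary and symplectic ensembles.** Finally we check that all four cases occur. For a Poisson process, set $\lambda_i(x)=\lambda_i+\xi_i\cdot x$ with independent standard Gaussian vectors $\xi_i\in\mathbb R^n$. This family is stationary in $x$ and satisfies (i) and (ii). Also $\Delta X_f-X_{f''}\to0$, which gives closure.

For $\beta=1,2,4$, we use the Gaussian ensembles of [1, 2] with $n$ parameters in place of time. Let $H(x)$ be an $n\times n$ matrix whose orthonormal components are independent centred Gaussian fields with kernel
$$K(x)=\sigma^2e^{-|x|^2/2\sigma^2},\qquad\sigma^2=cn .$$
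Kramers doublets are counted once, also in the trace norm. The spectrum of $H(0)$ tends to Sine$_\beta$, with intensity set by $c$. Condition (ii) holds because $\partial_uH$ is a standard Gaussian matrix independent of $H$.

The two level correlator is $\mathbb E[X_f\,e^{|x|^2L}X_f]$, where $L=\frac12\Delta_H-\frac1{2\sigma^2}H\cdot\nabla_H$. For $s(z)=\sum_i(z-\lambda_i)^{-1}$,
$$Ls=\tfrac12s''-\tfrac\beta4(s^2+s')'+\tfrac1{2\sigma^2}(zs)'.$$
Moreover $\nabla_Hs^{(a)}\cdot\nabla_Hs^{(b)}$ is a constant multiple of $s^{(a+b+3)}$. So $L^js$ is a polynomial in $z,s,s',\dots$ with coefficients bounded in $n$.

The local law of [11, Theorem 1.1 and Remark 1.3] states in our units that $\|s(z)-s_n^0(z)\|_p\le C_p/|\operatorname{Im}z|$ for bounded $z$ and large $n$. Here $s_n^0$ is the semicircle value, which tends to an imaginary constant in each half-plane. Cauchy's estimates and the Helffer–Sjöstrand formula now bound $\|L^jX_f\|_p$ uniformly in $n$. This proves (i).

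Given $H(0)$, the variables $\partial_{x_a}^2X_f$ are independent with mean $2LX_f$. Hence $\Delta X_f-2LX_f\to0$ in $L^2$. For each fixed $\tau$, the local law gives $\|\operatorname{Re}s(\mathrm i\tau)\|_2\le C/\tau$ for large $n$. The difference $s(z)-\operatorname{Re}s(\mathrm i\tau)$ is a linear statistic whose test function is $O(\lambda^{-2})$. Thus $s(z)$, and with it $LX_f$, converges jointly with the spectrum to a function of $\Lambda$. This is closure, and it completes the classification.

**Theorem 3.** *A stationary ergodic point process on $\mathbb R$ with positive intensity is parametric and closed if and only if, up to scale, it is the Poisson process, Sine$_1$, Sine$_2$ or Sine$_4$.*

We have shown that uniform smoothness and orthonormal level gradients, in a homogeneous family of spectra with a simple limit, force a logarithmic interaction with the exponents of a Jordan algebra. When the mean curvatures are also determined by the spectrum, Poisson statistics and the three Wigner–Dyson statistics are the only stationary ergodic possibilities.
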